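# Bound information can raise the secret bit fraction from one half to one

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal extractable secret bit fraction measures the best key bit that can be obtained from one copy of a distribution when postselection is allowed. It ranges from $1/2$, which needs no resource, to $1$. Masanes and Winter asked whether every distribution with positive secrecy cost can increase this quantity for some other distribution. We ask how large the increase can be when the helper is non-distillable, and show that it can cover the whole range. We give an explicit non-distillable distribution $G$ and, for each $K$, a distribution $Q$ whose first $K$ tensor powers all have fraction $1/2$. One copy of $Q$ and finitely many copies of $G$ yield an exact secret bit with positive probability. Although $Q$ is distillable in the usual approximate sense, no finite number of its copies yields an exact secret bit. Hence exact secret key can be superactivated in the classical bipartite setting. We also show that bound information certified by the less-noisy comparison cannot raise the fraction from $1/2$ to more than $3/4$.

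## I. Introduction

Two parties who hold correlated data can often turn them into a secret key by public discussion, even when an eavesdropper holds related data [1]. Gisin and Wolf conjectured that some correlations contain secrecy and yet yield no key, and called them *bound information* [2]. The conjecture was proved in 2026 by Pauwels, Gisin and Renner [3]. Their example has no key because Eve's observation is less noisy than a variable that makes Alice and Bob independent, a criterion due to Gohari, Günlü and Kramer [4].

The quantum counterpart of bound information is known to be useful. A supply of bound entanglement can bring a single noisy pair arbitrarily close to a maximally entangled state [5], and every entangled state improves some other state [6]. Masanes and Winter [7] carried this line of thought over to secret correlations, using the maximal extractable secret bit fraction $\Lambda$ of Jones and Masanes [8]. They certify that $G$ is non-distillable by showing that $\Lambda[Q]\le 1/2$ implies $\Lambda[Q\otimes G]\le1/2$, and they ask whether every $G$ with positive secrecy cost escapes this test.

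With more than two honest parties, bound information can be activated [9]. For two parties, activation of the asymptotic key rate was investigated in [10] and is posed as an open problem in [3]. The single-copy setting of [7] suggests a quantitative question, which does not seem to have been considered. *If $G$ is non-distillable and $\Lambda[Q]=1/2$, how large can $\Lambda[Q\otimes G]$ be?*

Here we show that it can be exactly $1$. The helper consists of copies of one distribution with alphabets of sizes $4$, $4$ and $12$. Without it, Eve can guess almost perfectly any bit on which Alice and Bob agree from one copy of $Q$. With it, they obtain with positive probability a uniform common bit that is independent of everything Eve sees. Neither resource gives such a bit by itself, from any finite number of copies. We also prove that for helpers satisfying the criterion of [4], such as the example of [3], the answer is at most $3/4$.

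Two earlier ideas enter the proof. Sun, Bhatti and Elkouss rule out key by giving Eve unbiased, low-variance estimators for all functions of a decoupling variable (see [11], which includes the formulation of Mishra and Senthilkumar). Our Lemma 2 replaces these functions by matrices, and is related in spirit to the recent certificates for entangled states without key [12]. Our Lemma 5 is a rank-two variant of the tensor stability of unextendible product bases [13], which also underlies the superactivation of the zero-error capacity of quantum channels [14].

## II. Notation

All alphabets are finite, and distributions need not be normalized. We regard a distribution $P(x,y,e)$ of Alice, Bob and Eve as a list of matrices $P_e$, with rows $x$ and columns $y$. The all-ones vector is $\mathbf 1$, and $\Omega=\mathbf 1\mathbf 1^{T}$. For real matrices we write
$$\langle \nu,M\rangle=\sum_{x,y}\nu(x,y)M(x,y),\qquad m(\nu)=\langle\nu,\Omega\rangle ,$$
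and call $m(\nu)$ the mass of $\nu$. The bracket $[s=c]$ is $1$ if $s=c$ and $0$ otherwise.

If $\nu$ has rows $(x,x')$ and columns $(y,y')$, its *contraction* with $M$ on the first pair is the matrix $\sum_{x,y}M(x,y)\,\nu(xx',yy')$. For $M=uv^T$ this is $(u^T\otimes I)\nu(v\otimes I)$. Hence contraction with a rank-one matrix does not increase the rank.

A *filter* consists of non-negative functions $f_0,f_1$ of Alice's data and $g_0,g_1$ of Bob's. Its output is
$$P'(a,b,e)=\sum_{x,y}f_a(x)g_b(y)P(x,y,e),\qquad a,b\in\{0,1\}.$$
We consider only filters with nonzero output, and scale them so that $P'$ is normalized.

In any protocol with private randomness and public discussion, the probability of a given transcript and outputs $a,b$, conditional on $x,y$, has the form $f_a(x)g_b(y)$. Thus each transcript defines a filter.

## III. Preliminary results

**Definition 1 (secret bit fraction [7, 8]).** For a normalized distribution $P'$ in which Alice and Bob hold bits, the *error* and the *leak* are
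$$\varepsilon=\Pr[a\neq b],\qquad \ell=\sum_e|P'(0,0,e)-P'(1,1,e)| .$$
The secret bit fraction is
$$\lambda[P']=2\sum_e\min\{P'(0,0,e),P'(1,1,e)\}=1-\varepsilon-\ell .$$
For arbitrary $P$, the quantity $\Lambda[P]$ is the supremum of $\lambda$ over the outputs of all filters. We call $P$ *distillable* if $\sup_n\Lambda[P^{\otimes n}]=1$.

An *exact secret bit* is an output with $\varepsilon=\ell=0$. Whenever $\varepsilon=0$, Eve's best guess of the common bit is correct with probability $(1+\ell)/2$. Independent fair coins show that $\Lambda\ge1/2$.

When the transcript is included in Eve's data, the error and leak of a protocol are the averages of those of its filters. An affine inequality in $\varepsilon$ and $\ell$ that holds for all filters therefore holds for all protocols, even after postselection on the transcript. In particular, a non-distillable distribution has zero secret key rate.

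**Lemma 2.** Let $\tau$ be a positive multiple of the trace on complex $d\times d$ matrices. Suppose there are positive definite matrices $M_x,N_y$ and linear functionals $\psi_e$, with $\psi_e(I)=1$, such that for all $x,y$ and all matrices $T$,
$$\sum_eG(x,y,e)\,\psi_e(T)=\tau(M_xTN_y),\tag{1}$$
$$\sum_eG(x,y,e)\,|\psi_e(T)|^2\le\tau(T^\dagger M_xTN_y).\tag{2}$$
Then $\Lambda[G^{\otimes n}]\le5/6$ for all $n$, so $G$ is non-distillable.

*Proof.* The hypotheses pass to $G^{\otimes n}$ on taking tensor products of the matrices, functionals and traces. For (1), this follows by linearity from the case of product $T$. Condition (2) is an inequality $0\le S\le S'$ between Hermitian forms in $T$, and such inequalities are preserved by tensor products. So it suffices to treat $n=1$.

Given a filter, put
$$M=\sum_x(f_0+f_1)(x)\,M_x,\qquad M'=\sum_x(f_0-f_1)(x)\,M_x,$$
and define $N,N'$ in the same way for Bob. Write $\hat a=(-1)^a$ and $\hat b=(-1)^b$. Taking $T=I$ in (1) gives
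$$\tau(MN)=1,\qquad \tau(M'N')=\mathbb E[\hat a\hat b]=1-2\varepsilon .$$
Since $M>0$ and $-M\le M'\le M$, we have $M'M^{-1}M'\le M$.

Now take $T=M^{-1}M'$ and let $\psi=\operatorname{Re}\psi_e(T)$, which is a function of Eve's symbol. By (1) and (2),
$$\mathbb E[\hat b\psi]=\tau(M'N')=1-2\varepsilon,\qquad \mathbb E[\psi^2]\le\tau(M'M^{-1}M'N)\le1 .$$
Let $c=(\hat a+\hat b)/2$. Then $\mathbb E[(\hat b-c)^2]=\varepsilon$, and
$$\mathbb E\big[\mathbb E[c|e]^2\big]\le\mathbb E\big|\mathbb E[c|e]\big|=\ell .$$
The Cauchy–Schwarz inequality gives
$$1-2\varepsilon=\mathbb E[c\psi]+\mathbb E[(\hat b-c)\psi]\le\sqrt\ell+\sqrt\varepsilon .$$
If $\varepsilon+\ell\le1/6$, the left side is at least $2/3$ and the right side is at most $1/\sqrt3$, a contradiction. $\square$

**Definition 3 (the helper).** Let $\mathcal X$ consist of the four vectors $x\in\{\pm1\}^3$ with $x_1x_2x_3=1$. These are the vertices of a regular tetrahedron. For $x,y\in\mathcal X$ put
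$$\mu=\tfrac12(x+y),\qquad \chi=\tfrac12\,y\times x .$$
Eve's symbol is $e=(i,\alpha,\beta)\in\{1,2,3\}\times\{\pm1\}^2$, and
$$G(x,y,e)=\delta_{xy}+12\,(1+\alpha\mu_i+\beta\chi_i).\tag{3}$$

We have $\chi_1=x_2y_2(x_1-y_1)/2$, and similarly for the other coordinates. So for each $i$ exactly one of $\mu_i,\chi_i$ is nonzero, and it equals $\pm1$. The entries of $G$ therefore lie in $\{0,1,24,25\}$.

**Lemma 4.** The distribution (3) is non-distillable.

*Proof.* We apply Lemma 2 with $d=2$ and $\tau=\frac32\operatorname{tr}$. Let $\sigma$ be the vector of Pauli matrices, and write $T=t_0I+t\cdot\sigma$ with complex coefficients. Take
$$M_x=N_x=7I+x\cdot\sigma,\qquad \psi_{(i,\alpha,\beta)}(T)=t_0+\frac{7\alpha+\mathrm i\beta}{8}\,t_i .$$
The eigenvalues of $M_x$ are $7\pm\sqrt3$, so $M_x\ge5I$. Since $x\cdot y=4\delta_{xy}-1$,
$$N_yM_x=(48+4\delta_{xy})I+(14\mu+2\mathrm i\chi)\cdot\sigma .$$
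Hence
$$\tau(M_xTN_y)=(144+12\delta_{xy})\,t_0+(42\mu+6\mathrm i\chi)\cdot t .$$
Summing (3) against $\psi_e(T)$ gives the same expression, which proves (1).

The difference between the two sides of (2) is a Hermitian form in $T$. By (1) and $\psi_e(I)=1$, the associated sesquilinear form vanishes when one argument is $I$. We may thus assume $t_0=0$. The left side of (2) is then
$$\tfrac{50}{64}\cdot4(12+\delta_{xy})\,|t|^2\le41|t|^2,$$
while the right side is at least $25\,\tau(T^\dagger T)=75|t|^2$. $\square$

Next we identify some quantities about which Eve's symbol says nothing. Let $\mathcal R\subset\mathbb R^{\mathcal X}$ consist of the twelve vectors $r_{uv}=\delta_u-\delta_v$ with $u\ne v$, where $\delta_u$ is the indicator of $u$. For every $e$ and every $r\in\mathcal R$,
$$m(G_e)=196,\qquad r^TG_e\mathbf 1=\mathbf 1^TG_er,\qquad r^TG_er=2 .\tag{4}$$
The first two identities hold because the elements of $\mathcal X$ sum to zero. This makes the mass of $\mu_i$ vanish, as well as the row and column sums of $\chi_i$, which is the only non-symmetric term. For the third, note that the quadratic forms of $\Omega$, $\mu_i$ and $\chi_i$ vanish on vectors with zero sum.

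Set $\omega=\sqrt{98}$ and define the rank-one matrices
$$H_r=(\mathbf 1+\omega r)(\mathbf 1-\omega r)^T .$$
By (4), $\langle G_e,H_r\rangle=196-2\omega^2=0$ for all $e$ and $r$. No matrix of rank at most two and nonzero mass has this property.

**Lemma 5.** Let $\nu$ be a real matrix of rank at most two, with rows and columns indexed by $\mathcal X^k$. Then there are $r_1,\dots,r_k\in\mathcal R$ such that
$$|\langle\nu,H_{r_1}\otimes\cdots\otimes H_{r_k}\rangle|\ge3^{-k}|m(\nu)| .$$

*Proof.* Let $k=1$. The kernel of $\nu$ has dimension at least two, so it contains a unit vector $w$ with zero sum. Summing over ordered pairs $u\ne v$, we have
$$\sum w_uw_v=-1,\qquad\sum w_uw_v\,r_{uv}=0,\qquad\sum w_uw_v\,r_{uv}r_{uv}^T=-2ww^T .$$
Therefore
$$-\sum_{u\ne v}w_uw_vH_{r_{uv}}=\Omega-196\,ww^T .$$
The pairing of the right side with $\nu$ is $m(\nu)$. Since $\sum_{u\ne v}|w_uw_v|=\|w\|_1^2-1\le3$, the claim follows.

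For $k>1$, contract all pairs except the first with $\Omega$, and apply the case $k=1$. This gives an $r_1$ such that the contraction $\nu'$ of $\nu$ with $H_{r_1}$ on the first pair satisfies $|m(\nu')|\ge|m(\nu)|/3$. The matrix $\nu'$ has rank at most two, so induction applies. $\square$

It follows that $G$ is bound information. Suppose its intrinsic information were zero. The infimum defining this quantity is attained [15], so some processing of Eve's symbol would make Alice and Bob conditionally independent. Some non-negative combination of the $G_e$ would then have rank one and positive mass, while being orthogonal to every $H_r$. This contradicts Lemma 5. The secrecy cost is at least the intrinsic information [16], and so it is positive.

## IV. Perfect activation

We now construct the distribution to be activated. Alice and Bob share a bit $s$ and hold further private symbols. Eve receives the results of tests on these symbols. The tests reveal nothing about $s$ if the symbols are distributed according to some $G_e$, but Lemma 5 will prevent a filter from achieving the same effect without help.

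For $s\in\{0,1\}$ we define forty non-negative rank-one matrices $W^s_z$ on $\mathcal X\times\mathcal X$. Put $C=1317/49$. For $z=(c,r)\in\{0,1\}\times\mathcal R$, let
$$C\,W^s_{(c,r)}=\begin{cases}(\mathbf 1+r)(\mathbf 1-r)^T&\text{if }s=c,\\ \frac{97}{98}\,\Omega&\text{if }s\ne c.\end{cases}$$
For $z=(u,v)\in\mathcal X^2$, let
$$C\,W^s_{(u,v)}=(1+8\delta_{uv})\,\delta_u\delta_v^T .$$
Since $\sum_r(\mathbf 1+r)(\mathbf 1-r)^T=14\,\Omega-8I$ and $C=15+12\cdot\frac{97}{98}$, we have
$$\sum_zW^s_z=\Omega .\tag{5}$$
Thus $W^s_z(x,y)$ is a channel from $(s,x,y)$ to $z$.

**Definition 6.** In the distribution $Q_n$, Alice holds $(s,x_1,\dots,x_n)$ and Bob holds $(s,y_1,\dots,y_n)$. The bit $s$ and the $2n$ symbols $x_j,y_j\in\mathcal X$ are independent and uniform. Eve receives $(z_1,\dots,z_n)$ with conditional probability $\prod_jW^s_{z_j}(x_j,y_j)$. We call $j$ the *round*.

**Theorem 7.** Let $G$ be the non-distillable distribution (3).

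(a) For every $n\ge1$, one copy of $Q_n\otimes G^{\otimes n}$ yields an exact secret bit with probability $16^{-n}$, and success is publicly announced. In particular, $\Lambda[Q_n\otimes G^{\otimes n}]=1$.

(b) For all $n,k\ge1$, we have $\Lambda[Q_n^{\otimes k}]\le1-10^{-4k}$.

(c) Let $K\ge1$ and $0<\eta\le1/2$. If $n$ is large enough in terms of $K$ and $\eta$, then for $1\le k\le K$ every filter on $Q_n^{\otimes k}$ satisfies
$$\ell\ge(1-\eta)(1-2\varepsilon).$$
In particular, $\Lambda[Q_n^{\otimes k}]=1/2$ for these $k$.

The difficulty in (b) and (c) is that a filter may correlate all rounds of all copies. The next lemma shows that Eve nevertheless does at least as well as with a fixed channel acting on the shared bits alone.

For $k$ copies, let $s\in\{0,1\}^k$ be the string of shared bits, and group together the $j$-th rounds of all copies. For a $k$-tuple $z$ of Eve's symbols, $W^s_z$ now denotes the tensor product of the $k$ corresponding matrices. It still has rank one, and (5) still holds. Put $\gamma=1/4200$.

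**Lemma 8.** Fix labels $c_1,\dots,c_n\in\{0,1\}^k$, and define a channel from $s$ to $\xi\in\{\pm1\}^n$ by
$$\Pi(\xi|s)=\prod_{j=1}^n\frac{1+\gamma^k\xi_j[s=c_j]}{2}.$$
For each $s$, let $\nu_s$ be a real matrix of rank at most two with rows and columns in $(\mathcal X^k)^n$, and let $m_s=m(\nu_s)$. Then
$$\sum_{z_1,\dots,z_n}\Big|\sum_s\langle\nu_s,W^s_{z_1}\otimes\cdots\otimes W^s_{z_n}\rangle\Big|\ \ge\ \sum_\xi\Big|\sum_sm_s\,\Pi(\xi|s)\Big| .\tag{6}$$

*Proof.* First consider one round of one copy. For a bit $c$ and $r\in\mathcal R$, define
$$1400\,h^{c,r}(z)=C\big(49+\tfrac\omega2\big)[z=(c,r)]+C\big(49-\tfrac\omega2\big)[z=(c,-r)]-97 .$$
Since $C<27$ and $\omega<10$, we have $|h^{c,r}|\le1$. Moreover,
$$\sum_zh^{c,r}(z)\,W^s_z=\frac{[s=c]}{1400}\,H_r .\tag{7}$$
To check this, multiply the left side by $1400$ and use (5). For $s\ne c$ the result is $97\,\Omega-97\,\Omega=0$. For $s=c$ it is $\Omega+\omega(r\mathbf 1^T-\mathbf 1r^T)-98\,rr^T=H_r$.

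We prove (6) by induction on $n$. For $n=0$ the $\nu_s$ are numbers and the two sides agree.

For $n\ge1$, let $\nu_s^z$ be the contraction of $\nu_s$ with $W^s_z$ in the first round. Let $\bar\nu_s$ be the contraction of $\nu_s$ with $\Omega$ in all the other rounds. These matrices have rank at most two. Write
$$m_s(z)=m(\nu^z_s)=\langle\bar\nu_s,W^s_z\rangle .$$
By (5), $\sum_zm_s(z)=m_s=m(\bar\nu_s)$.

Let $c=c_1$, with bits $c(1),\dots,c(k)$. By Lemma 5 there are $r_1,\dots,r_k\in\mathcal R$ and $\kappa\in[-1,1]$ such that
$$\kappa\,\langle\bar\nu_c,H_{r_1}\otimes\cdots\otimes H_{r_k}\rangle=3^{-k}m_c .$$
The function $h=\kappa\,h^{c(1),r_1}\otimes\cdots\otimes h^{c(k),r_k}$ satisfies $|h|\le1$. By (7),
$$\sum_zh(z)\,m_s(z)=\gamma^k[s=c]\,m_s\qquad\text{for every }s.\tag{8}$$

Let $\Pi'(\xi'|s)$ be the channel of rounds $2,\dots,n$. For each $z$, apply the induction hypothesis to the family $(\nu^z_s)_s$. The left side of (6) is then at least
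$$\begin{aligned}
\sum_{z,\xi'}\Big|\sum_sm_s(z)\Pi'(\xi'|s)\Big|
&=\sum_{\xi_1,\xi'}\sum_z\frac{1+\xi_1h(z)}2\Big|\sum_sm_s(z)\Pi'(\xi'|s)\Big|\\
&\ge\sum_{\xi_1,\xi'}\Big|\sum_s\Pi'(\xi'|s)\sum_z\frac{1+\xi_1h(z)}2\,m_s(z)\Big| .
\end{aligned}$$
By (8), the last expression is the right side of (6). $\square$

*Proof of Theorem 7.* (a) Alice accepts if her string $x_1,\dots,x_n$ from $Q_n$ equals her string from $G^{\otimes n}$. Bob does the same, and both output $s$. This is the universal map $\mathcal U$ of [7]. The strings from $Q_n$ are independent and uniform, so both parties accept with probability $16^{-n}$.

Conditional on acceptance, the two outputs agree. The joint weight of $s$ and Eve's data is proportional to
$$\prod_{j=1}^n\langle G_{e_j},W^s_{z_j}\rangle .$$
If $z_j=(c,r)$, then by (4) the corresponding factor is $194/C$ both for $s=c$ and for $s\ne c$. If $z_j=(u,v)$, the matrix $W^s_{z_j}$ does not depend on $s$. So $s$ is uniform and independent of Eve's data.

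For the other two parts, take any filter on $Q_n^{\otimes k}$, and absorb the constant probability of Alice's and Bob's data into it. Regard $f_a(s,\cdot)$ and $g_b(s,\cdot)$ as vectors $f_{a,s}$ and $g_{b,s}$, and put
$$\nu_s=f_{0,s}\,g_{0,s}^T-f_{1,s}\,g_{1,s}^T .$$
These matrices have rank at most two, and the left side of (6) is the leak $\ell$.

By (5), the joint probability of $s$ and the outputs $a,b$ is $p^s_{ab}=(\mathbf 1^Tf_{a,s})(\mathbf 1^Tg_{b,s})$. Hence $m_s=p^s_{00}-p^s_{11}$ and $p^s_{00}p^s_{11}=p^s_{01}p^s_{10}$. The second identity implies $2\min\{p^s_{00},p^s_{11}\}\le p^s_{01}+p^s_{10}$, so
$$\sum_{a,b}p^s_{ab}\le|m_s|+2(p^s_{01}+p^s_{10}).$$
Summing over $s$ gives
$$\sum_s|m_s|\ge1-2\varepsilon .\tag{9}$$

(b) Choose $c_1$ to maximize $|m_{c_1}|$. By (6) and (9),
$$\ell\ge\Big|\sum_\xi\xi_1\sum_sm_s\Pi(\xi|s)\Big|=\gamma^k|m_{c_1}|\ge\theta\,(1-2\varepsilon),\qquad\theta=(\gamma/2)^k .$$
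Since $10^{-4k}\le\theta\le1/2$, it follows that $\varepsilon+\ell\ge\theta\ge10^{-4k}$.

(c) Choose $L$ so that $2^K\exp(-L\gamma^{2K}/8)\le\eta/2$, and let $n\ge2^KL$. Given $k\le K$, assign $L$ rounds to each label $c\in\{0,1\}^k$, and label the remaining rounds arbitrarily. Let $\hat s(\xi)$ be a label whose $L$ assigned bits have the largest average.

Under $\Pi(\cdot|s)$, the bits with label $s$ have mean $\gamma^k$ and all the others have mean zero. Hoeffding's inequality at the threshold $\gamma^k/2$, together with the union bound, gives
$$\Pr[\hat s\ne s\,|\,s]\le2^k\exp(-L\gamma^{2k}/8)\le\eta/2$$
for every $s$. By (6) and (9),
$$\ell\ge\sum_sm_s\sum_\xi\Pi(\xi|s)\operatorname{sgn}\big(m_{\hat s(\xi)}\big)\ge(1-\eta)\sum_s|m_s|\ge(1-\eta)(1-2\varepsilon).$$
If $\varepsilon\le1/2$, this and $\eta\le1/2$ imply $\varepsilon+\ell\ge1/2$. If $\varepsilon>1/2$, that bound is immediate. Hence $\Lambda[Q_n^{\otimes k}]=1/2$. $\square$

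## V. Remarks

The distribution $G^{\otimes n}$ is itself non-distillable. Parts (a) and (c) therefore answer the question of the introduction with the value $1$.

The case $n=1$ already shows superactivation of exact key. The distribution $Q_1$ has alphabets of sizes $8$, $8$ and $40$. By part (b) and Lemma 4, no protocol obtains an exact secret bit with positive probability from finitely many copies of $Q_1$ alone, or of $G$ alone. Together they give, on average, one exact secret bit for every sixteen pairs.

The example of [3] could not have served as the helper. Call a distribution $D$ *dominated* if there is a channel from $(x,y)$ to a finite variable $J$ with two properties. First, Alice and Bob are independent given $J$. Second, Eve's channel is less noisy than that of $J$ [17]: $I(U;E)\ge I(U;J)$ for every joint law of an auxiliary variable $U$ and an input $(x,y)$ in the support of $D$. This is the criterion of [4] that is used in [3].

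**Theorem 9.** If $D$ is dominated, then for every distribution $Q$ and every $n$,
$$1-\Lambda[Q\otimes D^{\otimes n}]\ \ge\ \big(1-\Lambda[Q]\big)^2 .$$
So $D$ cannot raise $\Lambda$ from $1/2$ to more than $3/4$, nor from any smaller value than $1$ to $1$.

*Proof.* Let $P_j$ be the joint distribution of $x,y$ and the event $J=j$. These matrices have rank at most one, and $\sum_jP_j=\sum_eD_e$. We claim that for non-negative matrices $p,q$,
$$\sum_e\frac{\langle D_e,p-q\rangle^2}{\langle D_e,p+q\rangle}\ge\sum_j\frac{\langle P_j,p-q\rangle^2}{\langle P_j,p+q\rangle},\tag{10}$$
where terms with zero denominator are omitted.

By [18], a less noisy channel gives at least as large a $\chi^2$-divergence between the outputs of any two input distributions. Apply this to the inputs proportional to $p(x,y)D(x,y)$ and $(p+q)(x,y)D(x,y)$. It gives (10) with $p$ in place of $p-q$ in the numerators, an inequality that is trivial if the first input vanishes. The claim now follows from the identity
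$$\frac{(u-v)^2}{u+v}=\frac{4u^2}{u+v}-3u+v ,$$
because the linear terms have the same sum on both sides.

Fix a filter on $Q\otimes D^{\otimes n}$, with error $\varepsilon$ and leak $\ell$. We may assume $\varepsilon<1$. For its output $P'$, consider
$$\Delta=\sum_w\frac{\big(P'(0,0,w)-P'(1,1,w)\big)^2}{P'(0,0,w)+P'(1,1,w)}\ \le\ \ell ,$$
where $w$ denotes all of Eve's data.

Replace Eve's symbols from $D$ by the variables $J$, one copy at a time. When her other symbols are fixed, the two probabilities in $\Delta$ have the form $\langle D_e,p\rangle$ and $\langle D_e,q\rangle$. So by (10) no replacement increases $\Delta$, and none changes $\varepsilon$. If $\ell_J$ is the leak after all replacements, the Cauchy–Schwarz inequality gives $\ell\ge\ell_J^2/(1-\varepsilon)$. By convexity of the square,
$$\varepsilon+\ell\ge\varepsilon+\frac{\ell_J^2}{1-\varepsilon}\ge(\varepsilon+\ell_J)^2 .$$
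For each value of $(J_1,\dots,J_n)$ the helper is a product distribution, which can be absorbed into a filter on $Q$. Averaging over these values gives $\varepsilon+\ell_J\ge1-\Lambda[Q]$. $\square$

In particular, the distribution (3) is not dominated. It also fails the test of [7], because a distribution passing that test cannot raise $\Lambda$ above $1/2$, however many copies are added.

## VI. Conclusion

We have shown that correlations with no distillable key can raise the maximal extractable secret bit fraction from its smallest value to its largest, and that exact secret key can be superactivated by finite classical bipartite distributions. Dominated helpers can at most square the quantity $1-\Lambda$. We do not know whether that bound is tight.

Each $Q_n$ has a positive key rate in the usual approximate sense, because Alice and Bob share a bit that Eve's data do not determine. Hence $n$ must grow with $K$ in Theorem 7(c). The theorem does not decide whether two classical distributions with zero key rate can have a distillable product.
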